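# THE PRICE OF THE APPROXIMATION RATIO IN ONLINE LINEAR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $n$-dimensional linear minimization problem with costs in $[0,1]$. Kakade, Kalai, and Ligett showed that any $\alpha$-approximation algorithm for it yields an online algorithm whose average cost over $T$ periods exceeds $\alpha$ times that of the best fixed decision by $O(\alpha n/\sqrt T)$. Later reductions call the approximation algorithm far less often, but their bounds on this additive term, the $\alpha$-regret, are still proportional to $\alpha$. We give a polynomial-time reduction with $\alpha$-regret at most $6\sqrt{n\ln(1+\alpha)/T}$, using $O(n\log T)$ calls per period. We prove a matching lower bound for all $\alpha\le 2^n$, which holds even for reductions that make exponentially many calls. With unlimited calls the dependence on $\alpha$ disappears, so the factor $\sqrt{\ln(1+\alpha)}$ is the price of efficiency. We also show that the dimension-free form of the theorem of Kakade, Kalai, and Ligett must keep its factor of $\alpha$.

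**Key words.** online linear optimization, approximation algorithms, regret, oracle lower bounds, log-concave distributions

**AMS subject classifications.** 68W25, 68W27, 68Q17

## 1. Introduction

An algorithm that solves an optimization problem once can often be used to solve it repeatedly, under costs that are revealed only after each choice. The idea goes back to Hannan's strategy for repeated games [14], which Kalai and Vempala [18] turned into an efficient reduction from online to offline linear optimization. Kakade, Kalai, and Ligett [17] gave the first such reduction that works with an arbitrary approximation algorithm.

In their setting, a player picks a decision $s_t\in\mathcal S$, then sees a weight vector $w_t\in\mathcal W\subset\mathbb R^n$ and pays $c(s_t,w_t)=\Phi(s_t)\cdot w_t\in[0,1]$. She obtains decisions by calling an $\alpha$-approximation algorithm. Her *$\alpha$-regret* is her average cost minus $\alpha$ times the average cost of the best fixed decision. The main theorem of [17] bounds its expectation by

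$$\frac{(\alpha+2)RW}{\sqrt T},\tag{1.1}$$

where $R$ and $W$ bound the Euclidean norms of decisions and weights. After a change of basis this becomes $O(\alpha n/\sqrt T)$. A basis given by John's theorem for the convex hull of $\mathcal W\cup-\mathcal W$ has $RW\le\sqrt n$, and so gives $O(\alpha\sqrt{n/T})$.

The ratio is thus paid twice: it multiplies the benchmark, and it multiplies the error. The first payment is unavoidable. This paper determines the second.

*Example* (online directed Steiner tree). Each day a provider must connect a source to $k$ clients in a directed network with $n$ links, whose prices are announced afterward. Polynomial-time algorithms achieve ratio $\alpha=O(k^{\gamma})$ for every fixed $\gamma>0$ [7]. With daily costs scaled to $[0,1]$, the bounds above need on the order of $k^{2\gamma}n/\delta^2$ days to guarantee $\alpha$-regret $\delta$. Ours needs $O(n\log k/\delta^2)$ days.

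### 1.1. Earlier approaches

The algorithm of [17] runs gradient descent on points that may be infeasible. It converts each point into a random feasible decision, using $O(\alpha^2T)$ oracle calls per period. Garber [11] reduced the dependence of this number on $T$ to $\sqrt T\log T$.

The closest work to ours is by Hazan, Hu, Li, and Li [15], who reduced it to $\log T$. For nonnegative weights, their mirror descent algorithm has $\alpha$-regret $O(\alpha RW/\sqrt T)$. For general weights, they use continuous exponential weights and obtain $\tilde O(1/\sqrt T)$, at the scale of a ball containing $\alpha\Phi(\mathcal S)$. Garber and Massalha [12] carried this line of work over to Blackwell approachability.

The regret bounds of [11, 15, 17] share a factor of $\alpha$ for a common reason. Each algorithm competes with the set $\alpha\Phi(\mathcal S)$, on which costs range over $[0,\alpha]$, and each analysis pays for that range.

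### 1.2. Informal statement of results

We work in the full-information model of [17], with an arbitrary compact convex weight set.

#### 1.2.1. Upper bounds

Our main result improves the dependence on the ratio from $\alpha$ to $\sqrt{\ln(1+\alpha)}$.

**Result 1.1.** *There is a polynomial-time reduction that, for any $\alpha$-approximation oracle, makes $O(n\log T)$ calls per period and has expected $\alpha$-regret at most $6\sqrt{n\ln(1+\alpha)/T}$. With $O(n\log^3T)$ calls per period, the same order of regret holds on every window of $T$ consecutive periods, and $\alpha$ need not be known.*

Two observations drive the proof. First, the player never pays more than 1, even when her infeasible point would pay $\alpha$. She can therefore scale each weight vector down until the infeasible point pays at most 1. Second, a nonnegative log-concave random variable with bounded mean has bounded variance, however large its range. Together these remove $\alpha$ from the variance term of exponential weights. It remains only in a volume ratio, under a logarithm.

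Several ingredients come from earlier work. Continuous exponential weights go back to Cover [8]; see also [5, 15]. Ito et al. [16] used log-concave moment bounds to prove small-loss bounds for linear bandits. Our update uses the difference between the observed weight and an auxiliary weight, as in response-based approachability [3, 1] and in the constraint reduction of Cutkosky and Orabona [9]. We find the auxiliary weight by a variant of the cutting-plane decompositions in [6, 11, 15].

#### 1.2.2. Lower bounds

With unlimited oracle calls, $\alpha$-regret $O(\sqrt{n/T})$ is achievable (section 4). So no purely statistical argument can show that the logarithm is needed. We prove that it is needed for reductions with limited calls.

**Result 1.2.** *For large $n$, $1\le\alpha\le2^n$, and $n\le T\le e^{n/50}$, every black-box reduction making at most $e^{n/50}$ calls has worst-case expected $\alpha$-regret $\Omega(\min\{1,\sqrt{n\ln(1+\alpha)/T}\})$.*

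The same method shows how far the Euclidean bound (1.1) can be improved.

**Result 1.3.** *Let $\alpha\ge5$ and $T\ge n$ be polynomially bounded in $n$. Up to logarithmic factors, the best $\alpha$-regret achievable with polynomially many calls is $\min\{\alpha,\sqrt n\}\,RW/\sqrt T$. When $\alpha\le\sqrt n/\log^{3/2}n$, the bound (1.1) is optimal up to a constant.*

## 2. Formal definitions

**Definition 2.1.** An *$n$-dimensional linear optimization problem* is given by a compact convex set $\mathcal W\subset\mathbb R^n$, a set $\mathcal S$, and a map $\Phi:\mathcal S\to\mathbb R^n$ with compact image, such that $c(s,w)=\Phi(s)\cdot w\in[0,1]$ on $\mathcal S\times\mathcal W$. Let $\mathcal W_+$ be the cone generated by $\mathcal W$. For $\alpha\ge1$, an *$\alpha$-approximation oracle* is a map $A:\mathcal W_+\to\mathcal S$ with $\Phi(A(w))\cdot w\le\alpha\,\Phi(s)\cdot w$ for all $w\in\mathcal W_+$ and $s\in\mathcal S$.

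**Definition 2.2.** A *black-box reduction with $Q$ calls* is a randomized online algorithm that knows $\mathcal W$, $\alpha$, and $T$. It calls $A$ at most $Q$ times in total, and it sees each returned decision together with its image under $\Phi$. On period $t$ it plays a decision $s_t$ that $A$ has returned, and then it observes $w_t\in\mathcal W$. Its *$\alpha$-regret* is

$$\frac1T\sum_{t=1}^Tc(s_t,w_t)-\alpha\min_{s\in\mathcal S}\frac1T\sum_{t=1}^Tc(s,w_t).$$

The $\alpha$-regret is never more than 1. Our algorithm needs the means of certain distributions, but only to the following accuracy.

**Definition 2.3.** A point $z$ is an *$\epsilon$-mean* of a random vector $Z$ if $|v\cdot(z-\mathrm E Z)|\le\epsilon\sqrt{\operatorname{Var}(v\cdot Z)}$ for all $v\in\mathbb R^n$.

Linear images of log-concave random vectors are log-concave. We use two further standard facts.

**(F1)** [20] If $X\ge0$ is a log-concave random variable, then $\mathrm E X^k\le k!\,(\mathrm EX)^k$ for all integers $k\ge1$. In particular, $\operatorname{Var}X\le(\mathrm EX)^2$.

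**(F2)** [4, 22] If $Z$ has a log-concave density, then every closed half-space containing an $\epsilon$-mean of $Z$ has probability at least $1/e-\epsilon$.

We always take $\epsilon\le1/100$, so the probability in (F2) exceeds $1/3$. By separation, an $\epsilon$-mean therefore lies in the support of $Z$.

## 3. Full-information algorithm

In this section we replace $\mathcal W$ by the convex hull of $\mathcal W\cup\{0\}$ and restrict to its span. Thus $0\in\mathcal W$, and $\mathcal W$ has nonempty interior. Define the convex body

$$D=\{z\in\mathbb R^n\mid -1\le w\cdot z\le\alpha+1\ \text{ for all }w\in\mathcal W\},$$

which contains $\alpha\Phi(\mathcal S)$. Let $\mu_\theta$ be the distribution on $D$ with density proportional to $e^{-\theta\cdot z}$.

The algorithm uses a routine RESPOND, given in section 3.2, which returns a distribution over decisions and an auxiliary weight vector.

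**Algorithm 3.1.** *The parameters are $\eta,\epsilon>0$. Let $\theta_1=0$. On period $t$:*

1. *Compute an $\epsilon$-mean $z_t$ of $\mu_{\theta_t}$.*
2. *Let $(\pi_t,u_t)=\mathrm{RESPOND}(z_t)$, and play $s_t$ drawn from $\pi_t$.*
3. *Observe $w_t$, and set*

$$\bar w_t=\frac{w_t}{\max\{1,\,w_t\cdot z_t\}},\qquad\theta_{t+1}=\theta_t+\eta(\bar w_t-u_t).$$

All $\epsilon$-means are computed by sampling. The appendix shows how to run the algorithm in polynomial time so that they are all valid with probability at least $1-1/(10T)$.

**Theorem 3.2.** *Let $A$ be an $\alpha$-approximation oracle for an $n$-dimensional linear optimization problem. Put $H=n\ln(1+\alpha)$, $\eta=\frac13\sqrt{H/T}$, and $\epsilon=1/(100T)$. For any $w_1,\dots,w_T\in\mathcal W$, Algorithm 3.1 satisfies*

$$\mathrm E[\alpha\text{-regret}]\le6\sqrt{\frac{n\ln(1+\alpha)}{T}}.$$

*This holds even if $w_t$ depends on the play before period $t$. The algorithm makes at most $\lceil3n\ln(100T)\rceil$ calls to $A$ and $\Phi$ per period.*

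If $\|\Phi(s)\|\le R$ on $\mathcal S$ and $\|w\|\le W$ on $\mathcal W$, we may apply the theorem to the costs $c/(RW)$. This gives the bound

$$6\sqrt{n\ln(1+\alpha)}\;\frac{RW}{\sqrt T}.\tag{3.1}$$

Together, (1.1) and (3.1) give the upper bound in Result 1.3.

Section 3.1 states what we require of RESPOND, section 3.2 constructs it, and section 3.3 proves the theorem. Section 3.4 treats windows and unknown ratios. The lemmas assume that all $\epsilon$-means are valid.

### 3.1. Approximate responses

For $z\in\mathbb R^n$, let

$$U(z)=\{w\in\mathcal W\mid w\cdot z\le1\}$$

be the set of weights on which $z$ pays at most 1.

**Definition 3.3.** Let $\pi$ be a finitely supported distribution on $\mathcal S$, let $x=\mathrm E_{s\sim\pi}\Phi(s)$, and let $u\in U(z)$. The pair $(\pi,u)$ is a *$\delta$-response* to $z$ if, for all $y\in\alpha\Phi(\mathcal S)$ and $w\in U(z)$,

$$0\le u\cdot(y-z)\qquad\text{and}\qquad w\cdot(x-z)\le u\cdot(y-z)+\delta.$$

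So $x$ may cost more than $z$, but then $u$ certifies that $z$ underestimates every benchmark by nearly as much. Nothing is required on weights outside $U(z)$. The next lemma shows that scaling takes care of those.

**Lemma 3.4.** *Let $(\pi,u)$ be a $\delta$-response to $z$. Let $w\in\mathcal W$ and $\bar w=w/\max\{1,w\cdot z\}$. Then $\bar w\in U(z)$, and for every $y\in\alpha\Phi(\mathcal S)$,*

$$w\cdot(x-y)\le(\bar w-u)\cdot(z-y)+\delta.$$

*Proof.* We have $\bar w\in U(z)$ because $\mathcal W$ is convex and contains 0. If $w\cdot z\le1$, then $\bar w=w$, and we add $w\cdot(z-y)$ to the second inequality of Definition 3.3.

Otherwise $w\cdot x\le1=\bar w\cdot z$. Also $w\cdot y\ge\bar w\cdot y$, since $w\cdot y\ge0$. Hence

$$w\cdot(x-y)\le\bar w\cdot(z-y)\le\bar w\cdot(z-y)+u\cdot(y-z).\qquad\square$$

### 3.2. Constructing the response

> **RESPOND$(z)$**
>
> 1. Let $U_1=U(z)$ and $k=\lceil3n\ln(1/\epsilon)\rceil$.
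> 2. For $i=1,\dots,k$:
>    - Let $q_i$ be an $\epsilon$-mean of the uniform distribution on $U_i$.
>    - Let $h_i=\Phi(A(q_i))-z$. If $h_i=0$, return the point mass at $A(q_i)$ and $u=0$.
>    - Let $U_{i+1}=\{w\in U_i\mid h_i\cdot w\ge h_i\cdot q_i\}$.
> 3. Find a probability vector $\lambda$ that minimizes $\max_{w\in U(z)}\sum_i\lambda_ih_i\cdot w$ to within $\epsilon$. Let $\pi$ choose $A(q_i)$ with probability $\lambda_i$.
> 4. Take $i$ maximizing $h_i\cdot q_i$. Let $u=q_i$ if this maximum is positive, and $u=0$ otherwise. Return $(\pi,u)$.

**Lemma 3.5.** *If $w\cdot z\ge-1$ for all $w\in\mathcal W$, then $\mathrm{RESPOND}(z)$ returns a $4\epsilon$-response to $z$.*

*Proof.* If the routine returns in line 2, then $x=z$ and $u=0$, and the claim is immediate. Suppose it does not.

The set $U_1$ has nonempty interior, because it contains a small positive multiple of $\mathcal W$. By (F2), $q_i\in U_i$, and the ratio $\operatorname{vol}U_{i+1}/\operatorname{vol}U_i$ lies in $[1/3,2/3]$. Therefore $\operatorname{vol}U_{k+1}<\epsilon^n\operatorname{vol}U_1$.

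Let $V=\max\{0,\max_ih_i\cdot q_i\}$. For $y\in\alpha\Phi(\mathcal S)$, the oracle's guarantee gives $h_i\cdot q_i\le q_i\cdot(y-z)$. By the choice of $u$,

$$0\le V\le u\cdot(y-z).\tag{3.2}$$

Fix $w\in U_1$. The set $(1-\epsilon)w+\epsilon U_1\subseteq U_1$ has larger volume than $U_{k+1}$. So one of its points $w''=(1-\epsilon)w+\epsilon w'$, with $w'\in U_1$, is removed by some cut $i$. This means that $h_i\cdot w''<h_i\cdot q_i\le V$. On $U_1$ the linear function given by $h_i$ takes values in $[-1,2]$, so

$$h_i\cdot w=h_i\cdot w''+\epsilon\,h_i\cdot(w-w')\le V+3\epsilon.$$

We have shown that $\max_{w\in U_1}\min_ih_i\cdot w\le V+3\epsilon$. By the minimax theorem, the optimal value in line 3 is at most $V+3\epsilon$. Since $\sum_i\lambda_ih_i=x-z$, we get $w\cdot(x-z)\le V+4\epsilon$ on $U(z)$. With (3.2), this proves the lemma. $\square$

### 3.3. Analysis

The next lemma bounds the regret of the points $z_t$. Linear functions from $\mathcal W$ can vary by $\alpha+2$ over $D$, yet the term proportional to $\eta T$ does not involve $\alpha$.

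**Lemma 3.6.** *Let $0<\eta\le1/18$ and $\theta_1=0$. Suppose that $z_t$ is an $\epsilon$-mean of $\mu_{\theta_t}$ and that $\theta_{t+1}=\theta_t+\eta(v_t-u_t)$, with $v_t,u_t\in U(z_t)$. If $0\le w\cdot y\le\alpha$ for all $w\in\mathcal W$, then*

$$\sum_{t=1}^T(v_t-u_t)\cdot(z_t-y)\le\frac H\eta+8.7\,\eta T+5\epsilon T.$$

*Proof.* We use the potential

$$\Lambda(\theta)=\ln\left(\frac1{\operatorname{vol}D}\int_De^{-\theta\cdot z}\,dz\right),\qquad\Lambda(0)=0.$$

We first bound it from below. Let $B=\{z\mid|w\cdot z|\le1\text{ for all }w\in\mathcal W\}$. Then

$$y+B\subseteq D\subseteq(1+\alpha)B,$$

so $y+B$ occupies at least an $e^{-H}$ fraction of $D$. Its centroid is $y$, because $B$ is symmetric. Jensen's inequality on $y+B$ gives

$$\Lambda(\theta)\ge-\theta\cdot y-H.\tag{3.3}$$

Next we bound one increment. Fix $t$ and let $Z\sim\mu_{\theta_t}$. For $w\in\mathcal W$, the variable $X_w=1+w\cdot Z$ is nonnegative and log-concave. By (F1) and Definition 2.3,

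$$|1+w\cdot z_t-\mathrm EX_w|\le\epsilon\,\mathrm EX_w.\tag{3.4}$$

For $w\in U(z_t)$ it follows that $\mathrm EX_w\le M$, where $M=2/0.99$.

Write $u=u_t$, $v=v_t$, and $\varphi(a)=e^a-1-a$. The function $\varphi$ is nonnegative, is increasing for $a\ge0$, and is at most $a^2/2$ for $a\le0$. Since $X_u,X_v\ge0$,

$$\varphi\big(\eta(X_u-X_v)\big)\le\varphi(\eta X_u)+\tfrac12\eta^2X_v^2.$$

By (F1), the expectation of the right side is at most

$$\sum_{j\ge2}(\eta M)^j+\eta^2M^2=\eta^2M^2\left(\frac1{1-\eta M}+1\right)\le8.7\,\eta^2.$$

Now use $\ln a\le a-1$, and then (3.4) with $2M\le5$:

$$\begin{aligned}\Lambda(\theta_{t+1})-\Lambda(\theta_t)&=\ln\mathrm E\,e^{\eta(X_u-X_v)}\\&\le\eta\,\mathrm E[X_u-X_v]+8.7\,\eta^2\\&\le-\eta(v_t-u_t)\cdot z_t+5\epsilon\eta+8.7\,\eta^2.\end{aligned}$$

Sum over $t$, apply (3.3) to $\theta_{T+1}=\eta\sum_t(v_t-u_t)$, and divide by $\eta$. $\square$

*Proof of Theorem 3.2.* The number of calls can be read off from RESPOND. If $T\le36H$, the regret bound is at least 1 and there is nothing to prove. So assume $T>36H$. Then $\eta<1/18$ and $\sqrt{HT}>6\ln2>4$.

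Let $x_t=\mathrm E_{s\sim\pi_t}\Phi(s)$, and suppose that all $\epsilon$-means are valid. Then $z_t\in D$, so Lemma 3.5 applies on every period. By Lemmas 3.4 and 3.6, simultaneously for all $y\in\alpha\Phi(\mathcal S)$,

$$\begin{aligned}\sum_tw_t\cdot(x_t-y)&\le\sum_t(\bar w_t-u_t)\cdot(z_t-y)+4\epsilon T\\&\le\frac H\eta+8.7\,\eta T+9\epsilon T=5.9\sqrt{HT}+0.09.\end{aligned}$$

The left side is always at most $T$. So the event that some mean is invalid adds at most $0.1$ to the expectation of its maximum over $y$.

Finally, $\mathrm E\,c(s_t,w_t)=\mathrm E[w_t\cdot x_t]$, since $w_t$ does not depend on the draw of $s_t$ from $\pi_t$. Hence

$$T\cdot\mathrm E[\alpha\text{-regret}]\le5.9\sqrt{HT}+0.19\le6\sqrt{HT}.\qquad\square$$

### 3.4. Windows and unknown ratios

The guarantee of [17] holds on every window of $T$ periods. We recover this property with the aggregation scheme of Daniely, Gonen, and Shalev-Shwartz [10], which also lets us dispense with knowing $\alpha$.

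**Theorem 3.7.** *There is a reduction that is given $T$ but not $\alpha$, takes polynomial time and $O(n\log^3(2T))$ calls per period, and has the following property. For every $\alpha$-approximation oracle, every fixed sequence $w_1,w_2,\ldots$, and every $T_0\ge0$, its expected $\alpha$-regret on periods $T_0+1,\dots,T_0+T$ is $O(\sqrt{n\ln(1+\alpha)/T})$.*

*Proof.* RESPOND does not use the value of $\alpha$, and Lemma 3.6 uses it only as an upper bound on $w\cdot y$. So if Algorithm 3.1 is run with a parameter $\alpha'\ge\alpha$, the proof above bounds its $\alpha$-regret, for the true $\alpha$, by $6\sqrt{n\ln(1+\alpha')/T}$. If $\alpha'<\alpha$, the algorithm is still well defined.

Let $T'$ be the least power of two that is at least $T$, and divide time into epochs of length $T'$. For $j=0,\dots,\log_2T'$, define $\alpha_j$ by $\ln(1+\alpha_j)=2^j$. For each $j$ and each dyadic subinterval $I$ of an epoch, run a copy of Algorithm 3.1 during $I$, with horizon $|I|$ and parameter $\alpha_j$. On any period, $O(\log^2(2T))$ copies are active.

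Give copy $(I,j)$ the initial mass $2^{-j}(|I|/T')^2$ and the rate $\rho_I=1/(2\sqrt{|I|})$. The initial masses in an epoch sum to at most 4. On each period, follow an active copy chosen with probability proportional to its mass times its rate.

Let $r_t(I,j)\in[-1,1]$ be the expected cost of this choice minus the cost of the decision of copy $(I,j)$. Multiply the mass of each active copy by $1+\rho_Ir_t(I,j)$. This update preserves the total mass, so no mass ever exceeds 4. Since $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$,

$$\sum_{t\in I}r_t(I,j)\le\frac{\ln\big(2^{j+2}(T'/|I|)^2\big)}{\rho_I}+\rho_I|I|.$$

If $\ln(1+\alpha)>T'$, the theorem is trivial. Otherwise take the least $j$ with $\alpha_j\ge\alpha$, so that $2^j\le2\ln(1+\alpha)$. Add the guarantee of copy $(I,j)$ to the last display and use $j+1=O(2^{j/2})$. For every $s\in\mathcal S$,

$$\mathrm E\sum_{t\in I}\big(c(s_t,w_t)-\alpha c(s,w_t)\big)\le O\Big(\sqrt{|I|}\,\big(\sqrt H+\ln(T'/|I|)\big)\Big).$$

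A window of $T$ periods is a disjoint union of such intervals, with at most two of each length. The bounds for these intervals sum to $O(\sqrt{HT'})=O(\sqrt{HT})$. $\square$

## 4. Limits of black-box reductions

We first check that unlimited calls remove the dependence on $\alpha$. Take a $1/(\alpha T)$-net of $\mathcal W$ in the norm whose unit ball is the convex hull of $\mathcal W\cup-\mathcal W$, and call $A$ on every net point. If $u$ is the net point nearest to $w$, then

$$c(A(u),w)\le\alpha c(s,w)+2/T\quad\text{for all }s\in\mathcal S.$$

Now run Algorithm 3.1 on the finite set of returned decisions, with exhaustive search as an exact oracle. The display, applied to the average weight vector, shows that the $\alpha$-regret is $O(\sqrt{n/T})$.

This section shows what happens with fewer calls. Both theorems allow the reduction unlimited computation, and both use weight sequences fixed in advance. Below, $c_0>0$ and $n_0$ are absolute constants.

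**Theorem 4.1.** *Let $n\ge n_0$, $1\le\alpha\le2^n$, $T\ge n$, and $Q,T\le e^{n/50}$. For every black-box reduction with $Q$ calls, there are an $n$-dimensional problem, an $\alpha$-approximation oracle, and a weight sequence on which*

$$\mathrm E[\alpha\text{-regret}]\ge c_0\min\left\{1,\sqrt{\frac{n\ln(1+\alpha)}T}\right\}.$$

**Theorem 4.2.** *Let $\alpha\ge5$ and $T\ge n\ge n_0\ln(2QT)$. For every black-box reduction with $Q\ge1$ calls, there are an $n$-dimensional problem, an $\alpha$-approximation oracle, and a weight sequence on which*

$$\mathrm E[\alpha\text{-regret}]\ge c_0\min\left\{\alpha,\frac{\sqrt n}{\ln n\,\sqrt{\ln(2QT)}}\right\}\frac{RW}{\sqrt T},$$

*where $R=\max_{s\in\mathcal S}\|\Phi(s)\|>0$ and $W=\max_{w\in\mathcal W}\|w\|>0$.*

Both proofs divide time into $m$ stages, each of which is a fresh problem of predicting random signs. The decisions that do well on a completed stage are released only to queries containing a later password. That password first appears in the weights of a later stage. The oracle may ignore wrong passwords because a hidden decision, once multiplied by $\alpha$, costs at least 1 on them. A larger $\alpha$ lets the hidden decision encode more passwords.

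### 4.1. Locked families

For $d\ge1$, let $C_d$ be a maximal subset of $\{\pm1\}^d$ whose pairwise Hamming distances exceed $d/4$. By maximality, every sign vector is within distance $d/4$ of $C_d$. By Hoeffding's inequality, a Hamming ball of that radius holds at most an $e^{-d/8}$ fraction of the cube. Hence $|C_d|\ge e^{d/8}$.

Fix integers $m,d\ge1$ and a finite set $\mathcal K$ of *keys*. A *secret* is a sequence

$$a=(\sigma_1,\kappa_2,\sigma_2,\dots,\kappa_m,\sigma_m),\qquad\sigma_j\in C_d,\quad\kappa_j\in\mathcal K.$$

Each stage $j\in[m]$ has a finite set $P_j$ of *passwords*, with $|P_1|=1$. The *true* password $p_j(a)\in P_j$ is a function of the entries of $a$ that precede $\sigma_j$. For $j\ge2$, each password names a key, and $p_j(a)$ names $\kappa_j$.

**Definition 4.3.** A *locked family* consists of the following vectors in $\mathbb R^n$:

- *generators* $g(j,p,i,\tau)$, for $j\in[m]$, $p\in P_j$, $i\in[d]$, and $\tau=\pm1$;
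- vectors $x(k,v)$, for $k\in[m]$ and $v\in\{\pm1\}^d$;
- a vector $y(a)$ for each secret $a$.

For every generator $g=g(j,p,i,\tau)$, they must satisfy three conditions.

**(L1)** $x(k,v)\cdot g=\big(4-2\cdot\mathbf 1[j<k]-\tau v_i\big)/5$.

**(L2)** If $p=p_j(a)$, then $y(a)\cdot g=\big(4-\tau v^j_i(a)\big)/5$. Here $v^j(a)\in[-1,1]^d$, and $v^j(a)-\frac45\sigma_j$ depends only on the entries of $a$ after $\sigma_j$.

**(L3)** If $p\ne p_j(a)$, then $1\le y(a)\cdot g\le\alpha$.

**Lemma 4.4.** *Suppose there is a locked family in $\mathbb R^n$ with $md\le T$ and $|\mathcal K|\ge100\,nQ\sqrt T$. Suppose also that $m=1$ or $\alpha\ge5$. Then every black-box reduction with $Q$ calls has expected $\alpha$-regret at least $\frac1{60}\sqrt{md/T}$ on some instance. In this instance, $\mathcal W$ is the convex hull of the generators and 0, and $\Phi(\mathcal S)$ consists of the vectors $x(k,v)$ and one vector $y(a)/\alpha$.*

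*Proof.* We identify decisions with their vectors. By (L1)–(L3), all costs lie in $[0,1]$. The set $\mathcal W$ does not depend on $a$. Call a generator *true* if its password is true.

*The oracle.* By Carathéodory's theorem for cones, each $w\in\mathcal W_+$ is a positive combination $\sum_g\lambda_gg$ of at most $n$ generators. Fix one such representation for every $w$, independently of $a$. Write $j_g,i_g,\tau_g$ for the labels of $g$.

Let $v(w)\in\{\pm1\}^d$ maximize $\sum_g\lambda_g\tau_gv_{i_g}$, with ties broken by a fixed rule. Let $k(w)$ be the largest stage of a true generator in the representation, or 1 if there is none. Set

$$A(w)=x(k(w),v(w)).$$

We verify the ratio. Put $k=k(w)$. The vector $v(w)$ is also a maximizer over $[-1,1]^d$, so

$$A(w)\cdot w\le\sum_g\lambda_g\,\frac{4-2\cdot\mathbf 1[j_g<k]-\tau_gv^k_{i_g}(a)}5.$$

Each fraction is at most $y(a)\cdot g$:

- If $g$ is not true, the fraction is at most 1, and (L3) applies.
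- If $g$ is true and $j_g=k$, the two are equal by (L2).
- If $g$ is true and $j_g<k$, the fraction is at most $3/5$, while $y(a)\cdot g\ge3/5$.

No true generator in the representation has $j_g>k$. Hence $A(w)\cdot w\le y(a)\cdot w$, which is the required guarantee against $y(a)/\alpha$.

Every $x(k,v)$ costs between $1/5$ and 1 on every generator. So the ratio against these decisions is at most 5, and it is 1 when $m=1$. Thus $A$ is an $\alpha$-approximation oracle.

*The weights.* Let $N$ be the largest odd integer with $mdN\le T$, so $N\ge T/(3md)$. Each stage consists of $d$ blocks of $N$ periods. Periods left after the last stage have weight 0.

Draw independent uniform signs $\tau_t$ and independent uniform keys $\kappa_j$. Let $G_j\in\mathbb Z^d$ list the sums of the signs over the blocks of stage $j$. Let $\sigma_j$ be an element of $C_d$ nearest to $\operatorname{sign}(G_j)$, chosen by a fixed rule from that sign vector. This defines the secret $a$. On period $t$, in block $i$ of stage $j$, set

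$$w_t=g(j,p_j(a),i,\tau_t).$$

*The benchmark.* By (L2),

$$\sum_ty(a)\cdot w_t=\tfrac45mdN-\tfrac15\sum_jG_j\cdot v^j(a).$$

The vector $v^j(a)-\frac45\sigma_j$ is independent of $G_j$, and $\mathrm EG_j=0$. So $\mathrm E[G_j\cdot v^j(a)]=\frac45\mathrm E[G_j\cdot\sigma_j]$.

The signs of the entries of $G_j$ are independent of their magnitudes, and $\sigma_j\cdot\operatorname{sign}(G_j)\ge d/2$. Each entry has second moment $N$ and fourth moment at most $3N^2$. By Hölder's inequality, its expected magnitude is at least $\sqrt{N/3}$. Hence $\mathrm E[G_j\cdot\sigma_j]\ge\frac d2\sqrt{N/3}$, and

$$\mathrm E\sum_ty(a)\cdot w_t\le\tfrac45mdN-\tfrac2{25}md\sqrt{N/3}\le\tfrac45mdN-\tfrac2{75}\sqrt{mdT}.\tag{4.1}$$

*The player.* Say that a call belongs to stage $j$ if the next decision to be played does. Consider a modified run in which, for a call belonging to stage $j$, the oracle ignores generators of later stages when computing $k(w)$.

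Let $t$ be a period of stage $j$. In the modified run, everything the player sees before playing $s_t$ is determined by her own coins, the signs $\tau_1,\dots,\tau_{t-1}$, and the keys $\kappa_2,\dots,\kappa_j$. So $s_t$ is independent of $\tau_t$. It also has the form $x(k,v)$ with $k\le j$. By (L1), its expected cost is exactly $4/5$.

The real and modified runs agree until a query belonging to some stage $j$ has a true generator of a later stage in its representation. Given the player's view at a stage-$j$ call in the modified run, the later keys are still uniform. So each call causes a disagreement with probability at most $n/|\mathcal K|$. The runs therefore differ with probability at most $nQ/|\mathcal K|\le1/(100\sqrt T)$. In the real run,

$$\mathrm E\sum_tc(s_t,w_t)\ge\tfrac45mdN-\tfrac1{100}\sqrt T.\tag{4.2}$$

Subtract (4.1) from (4.2), and note that $\frac2{75}-\frac1{100}=\frac1{60}$. This gives the claimed regret on average over the signs and keys. Some outcome of the signs and keys attains the average, and that outcome fixes the problem, the oracle, and the weights. $\square$

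### 4.2. Bounded costs

We store the secret in the base-5 digits of a single vector. A generator will measure the squared distance between that vector and a guess at its leading digits.

*Proof of Theorem 4.1.* Let

$$d=\lfloor(n-1)/3\rfloor,\qquad m=\min\{d,\ \lfloor T/d\rfloor,\ 1+\lfloor\log_{5000}\alpha\rfloor\},\qquad\mathcal K=C_d.$$

For large $n$, we have $|\mathcal K|\ge e^{(n-3)/24}\ge100\,ne^{3n/100}\ge100\,nQ\sqrt T$. Also $md\le T$, and $m\ge2$ implies $\alpha\ge5000$.

A secret is now a string of $2m-1$ elements of $C_d$. Let $P_j=C_d^{2j-2}$, and let $p_j(a)$ be the first $2j-2$ entries of $a$. For $j\ge2$, a password names its last entry.

For a string $p$, put $\xi(p)=\sum_\ell5^{-\ell}p_\ell\in\mathbb R^d$. With $L_j=5^{2j-1}$, define

$$\Delta_j(a,p)=L_j\big(\xi(a)-\xi(p)\big),\qquad\Delta_j^*(a)=\Delta_j(a,p_j(a))=\sigma_j+\tfrac15\kappa_{j+1}+\tfrac1{25}\sigma_{j+1}+\cdots.$$

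Then $\|\Delta_j^*(a)\|_\infty\le5/4$. We will arrange that

$$y(a)\cdot g(j,p,i,\tau)=\frac45-\frac4{25}\,\tau\,\Delta_j(a,p)_i+\frac{\|\Delta_j(a,p)\|^2-\|\Delta_j^*(a)\|^2}d.\tag{4.3}$$

Expanding the square, the right side equals $r_j(a)+\xi(a)\cdot q+q_0$, where

$$\begin{aligned}r_j(a)&=\tfrac45+\big(L_j^2\|\xi(a)\|^2-\|\Delta_j^*(a)\|^2\big)/d,\\q&=-\tfrac4{25}\tau L_je_i-2L_j^2\,\xi(p)/d,\\q_0&=\tfrac4{25}\tau L_j\,\xi(p)_i+L_j^2\|\xi(p)\|^2/d.\end{aligned}$$

Here $e_i$ is a standard basis vector, and neither $q$ nor $q_0$ depends on $a$. In $\mathbb R^m\times\mathbb R^d\times\mathbb R^d\times\mathbb R$, set

$$\begin{aligned}g(j,p,i,\tau)&=\big(e_j,\ \tau e_i,\ q,\ q_0\big),\\x(k,v)&=\tfrac15\big((4-2\cdot\mathbf 1[j<k])_{j\in[m]},\ -v,\ 0,\ 0\big),\\y(a)&=\big((r_j(a))_{j\in[m]},\ 0,\ \xi(a),\ 1\big).\end{aligned}$$

The dimension is $m+2d+1\le n$, and we pad with zeros. These vectors satisfy (L1) and (4.3). Condition (L2) follows from (4.3), with $v^j(a)=\frac45\Delta_j^*(a)$.

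It remains to check (L3), which is vacuous if $m=1$. Let $p$ first differ from $a$ at position $\ell\le2j-2$. Put $\beta=5^{2j-1-\ell}$, so that $5\le\beta\le25^{m-1}$. Then

$$\Delta_j(a,p)=\beta(a_\ell-p_\ell)+\zeta,\qquad\|\zeta\|_\infty\le2\beta\left(\tfrac15+\tfrac1{25}+\cdots\right)=\beta/2.$$

Distinct elements of $C_d$ are at Euclidean distance at least $\sqrt d$. Therefore

$$\|\Delta_j(a,p)\|\ge\beta\sqrt d/2,\qquad\|\Delta_j(a,p)\|_\infty\le5\beta/2.$$

So the value of (4.3) is at least

$$\frac45-\frac{2\beta}5+\frac{\beta^2}4-\frac{25}{16}\ge1,$$

and it is at most

$$\frac45+\frac{2\beta}5+\frac{25\beta^2}4\le7\beta^2\le7\cdot625^{m-1}\le5000^{m-1}\le\alpha.$$

Thus the family is locked, and Lemma 4.4 gives regret at least $\frac1{60}\sqrt{md/T}$. Since $\alpha\le2^n$ and $T\ge n$, we have $md=\Omega(\min\{T,\,n\ln(1+\alpha)\})$. $\square$

### 4.3. Bounded norms

The previous construction uses vectors of large norm. To control $R$ and $W$, we give each key its own coordinates.

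*Proof of Theorem 4.2.* Take $d=1$, so that $C_1=\{\pm1\}$. Let $b=\lceil8\ln(100\,nQ\sqrt T)\rceil$ and $\mathcal K=C_b$. Then $|\mathcal K|\ge100\,nQ\sqrt T$ and $b=O(\ln(2QT))$.

Let $m=2^h$ be the largest power of two with $m(b+3)\le n$. If $n_0$ is large enough, then $2\le m\le T$. Fix a public key $\kappa_1\in\mathcal K$. Let $P_1=\{\kappa_1\}$, let $P_j=\mathcal K$ for $j\ge2$, and let $p_j(a)=\kappa_j$.

We use the standard binary-tree factorization of the comparison matrix. Take a complete binary tree with leaves $1,\dots,m$. Let $f_j\in\{0,1\}^{m-1}$ mark the internal nodes that have $j$ in their left subtree. Let $f'_k$ mark those that have $k$ in their right subtree. Then $f_j\cdot f'_k=\mathbf 1[j<k]$, and both vectors have squared norm at most $h$.

In $\mathbb R\times\mathbb R^{m-1}\times\mathbb R\times\mathbb R^m\times\mathbb R^{mb}$, which has dimension at most $n$, set

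$$\begin{aligned}g(j,p,1,\tau)&=\big(1,\ f_j/\sqrt h,\ \tau,\ \tau e_j,\ e_j\otimes p/\sqrt b\big),\\x(k,v)&=\tfrac15\big(4,\ -2\sqrt h\,f'_k,\ -v,\ 0,\ 0\big),\\y(a)&=\tfrac15\Big(8,\ 0,\ 0,\ -\tfrac45(\sigma_j)_{j\in[m]},\ -4\sum_je_j\otimes\kappa_j/\sqrt b\Big).\end{aligned}$$

Condition (L1) is immediate, and

$$y(a)\cdot g(j,p,1,\tau)=\tfrac15\big(8-4\,p\cdot\kappa_j/b-\tfrac45\tau\sigma_j\big).$$

For $p=\kappa_j$ this is (L2), with $v^j(a)=\frac45\sigma_j$. For $p\ne\kappa_j$ we have $-1\le p\cdot\kappa_j/b\le1/2$, so the value lies in $[1,3]$. This gives (L3).

The norms satisfy

$$\|g\|^2\le5,\qquad\|x(k,v)\|^2\le\frac{17+4h^2}{25}\le h^2,\qquad\|y(a)\|^2\le\frac{64+17m}{25}\le2m.$$

So the instance of Lemma 4.4 has $W\le\sqrt5$ and $R\le\max\{h,\sqrt{2m}/\alpha\}$. Its regret is at least

$$\frac1{60}\sqrt{\frac mT}\ \ge\ \frac1{60\sqrt5}\min\left\{\frac{\sqrt m}h,\frac\alpha{\sqrt2}\right\}\frac{RW}{\sqrt T}.$$

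Finally, $m=\Omega(n/\ln(2QT))$ and $h\le\log_2n$. $\square$

## 5. Conclusions and open problems

For costs in $[0,1]$, and in the parameter range of Theorem 4.1, the optimal $\alpha$-regret of an efficient black-box reduction has order $\min\{1,\sqrt{n\ln(1+\alpha)/T}\}$. The number of periods needed to reach a given additive error thus grows logarithmically with the ratio, where earlier bounds grew quadratically. A bound stated only in terms of Euclidean norms must still be linear in $\alpha$.

Our lower bounds use specially designed weight sets. We do not know whether the logarithm is needed when $\mathcal W_+$ is the whole nonnegative orthant, or what the optimal rate is when $\ln\alpha$ is much larger than $n$. It would also be useful to obtain Theorem 3.2 without sampling from log-concave distributions.

## Appendix. Running time

We count arithmetic operations and assume separation and linear optimization oracles for the known set $\mathcal W$. Scale coordinates so that $\mathcal W$ lies in the unit ball, and suppose it contains a known ball of radius $r$. "Polynomial" means polynomial in $n$, $T$, $\log\alpha$, and $\log(1/r)$.

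We use the following sampling result [19, 21]. Let $J$ be a convex body with a membership oracle and with known inner and outer balls whose radii have ratio $\rho$. One can sample within total variation distance $\zeta$ from the density proportional to $e^{-\theta\cdot z}$ on $J$, in time polynomial in $n$, $\log\rho$, $\log(2+\|\theta\|\operatorname{diam}J)$, and $1/\zeta$.

In coordinates where the covariance is the identity, the average of $N$ independent exact samples has expected squared distance $n/N$ from the mean. It is therefore an $\epsilon$-mean with probability at least $1-n/(N\epsilon^2)$. Algorithm 3.1 needs at most $T(k+1)$ means, with $k$ as in RESPOND. So polynomial values of $N$ and $1/\zeta$ make the total failure probability at most $1/(10T)$.

We check that the bodies meet the hypotheses of the sampling result, as long as all earlier means are valid.

- The body $D$ contains the unit ball and lies in the ball of radius $(\alpha+2)/(2r)$. Membership in $D$ takes two linear optimizations over $\mathcal W$. Also, $\|\theta_t\|\le2\eta T$.
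- Since $z_t\in D$, the set $U(z_t)$ contains $\mathcal W/(\alpha+1)$. Each $U_i$ therefore has volume at least $3^{-k}(\alpha+1)^{-n}\operatorname{vol}\mathcal W$. It lies in the unit ball and has a separation oracle. Ellipsoidal rounding [13] finds an inner ball whose inverse radius has polynomially bounded logarithm.

Line 3 of RESPOND minimizes a convex function over a simplex. Its values and subgradients come from linear optimization over $U(z_t)$, so the ellipsoid method solves it to accuracy $\epsilon$ in polynomial time [13].

An invalid mean could lead to an illegal query or to a step that exceeds its time bound. In that case the algorithm stops updating and plays one fixed output of $A$ for the remaining periods. The proof of Theorem 3.2 already charges regret 1 to this event.
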